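# Clustered Networks Can Be De-anonymized Without Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Percolation graph matching identifies the users common to two social networks by expanding a set of known matches, called seeds. For a class of geometric random graphs with tunable clustering, Chiasserini, Garetto and Leonardi showed that a compact seed set, whose size grows with the size of a cluster, suffices to match almost all nodes. We prove that in their model no seed is needed and that every node can be matched in polynomial time. This holds at logarithmic average degree, at every level of clustering, and for every constant edge-sampling probability. It therefore holds below Otter's threshold, where no efficient seedless algorithm is known for Erdős–Rényi graphs of the same degree. When the edge density inside clusters vanishes, our algorithm succeeds down to an explicit critical degree, and we show that no algorithm succeeds below it.

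## I. Introduction

A person who uses several online services leaves in each of them a partial record of the same social ties. Narayanan and Shmatikov [1] showed that this is enough to link anonymized accounts across services. The usual formalization [2] starts from a hidden ground-truth graph on $n$ nodes, with average degree $D$. Two observed graphs are obtained by keeping each edge independently with probability $s$, and an attacker has to recover the correspondence between their nodes. Percolation graph matching [3] does this starting from a set of seeds. For privacy, the relevant question is how many seeds the attacker really needs.

For Erdős–Rényi graphs much is now known. With unlimited computation, sparse graphs can be matched exactly and without seeds above the threshold $s^2D=\log n$ [4]. Polynomial-time seedless algorithms exist when $s^2$ exceeds Otter's constant, about $0.338$ [5], and for every constant $s$ when $D$ is a power of $n$ [6]. For small $s$ and logarithmic $D$, one can match with $n^{\epsilon}$ seeds [7], and low-degree lower bounds suggest that the seedless problem is hard [8].

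Real networks are clustered. Chiasserini, Garetto and Leonardi [9] modeled this by placing the nodes in a latent space, so that a cluster has $\Theta(m)$ nodes and edge density $\Theta(K)$. Their main result is that almost all nodes can be matched from $\Theta(\log m/K)$ seeds when clusters are sparse, and from $O(m^\epsilon)$ seeds when they are dense. The seeds must be concentrated in small regions of the latent space.

Later seedless results cover only parts of this model. The $k$-core estimator of Rácz and Sridhar [10] is exact if $K\le n^{-1/2-\Omega(1)}$ and $s^2D\ge(1+\epsilon)\log n$, but it searches over all matchings. Those authors ask for results at higher density, for converse bounds, and for efficient algorithms. The partial-recovery results of Vassaux [11] are also information-theoretic. The efficient algorithm of Ding, Fei and Wang [12] needs $s\to1$. In other structured models, efficient matching is known for two-community block models above Otter's threshold [13]. It is also known at any constant correlation for dense spherical geometric graphs of at least polylogarithmic dimension, where the correlation is between latent positions [14].

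Our findings for the model of [9] are the following.

(i) Seeds are unnecessary. For every fixed $s>0$ and every cluster density, a polynomial-time algorithm matches all nodes once $D$ exceeds a constant multiple of $\log n$.

(ii) When $K\to0$, the algorithm works down to $D^*=\max\{\log n/s,\ \log(nm)/(2s^2)\}$, and exact matching is impossible below $D^*$. This threshold can be as small as half the sufficient degree of [10].

(iii) Very little geometry is needed. It suffices that the largest and smallest edge probabilities differ by a fixed factor greater than one.

Several ingredients come from earlier work. The wave-like propagation is from [3], [9], and percolation from unreliable candidates appears in [15]. Signatures built from edges toward communities are used in [16], and community structure is used in [17] to detect correlation below Otter's threshold. Enumerating a few reference nodes appears in [6], [14], [18], and our denoising step is a form of singular value thresholding [19]. What we add is a way to extract from the geometry a growing number of node groups shared by the two graphs, accurately enough to expose the edge noise that the graphs have in common.

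## II. Notation and preliminaries

The graphs $\mathcal G_1$ and $\mathcal G_2$ are independent samples of the ground-truth graph $\mathcal G_T$, each keeping every edge with probability $s\in(0,1]$. The attacker sees $\mathcal G_2$ after a uniformly random relabeling. In the analysis we give a node the same name in both graphs. We write $N_1(i),N_2(i)$ for its neighborhoods and $\mathcal G_\cap$ for the graph of edges present in both. A *link* is a two-element set of nodes, whether or not it is an edge.

A *pair* $[i,j]$ consists of a node $i$ of $\mathcal G_1$ and a node $j$ of $\mathcal G_2$. It is *good* if $i=j$ and *bad* otherwise. Pairs $[i,j]$ and $[u,v]$ are neighbors if $u\in N_1(i)$ and $v\in N_2(j)$. Percolation graph matching (PGM) with threshold $r$ repeatedly matches any pair of unmatched nodes that has at least $r$ matched neighbors.

"W.h.p." means with probability $1-o(1)$. For random quantities, $o(\cdot)$ and $O_P(\cdot)$ are meant in probability. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $c$ denotes positive constants.

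We use the inequalities of Hoeffding and Rosenthal, and the following Chernoff bounds for a sum $S$ of independent $[0,1]$-valued variables with mean $\mu$:

$$\mathbb P(S\ge t)\le (e\mu/t)^t\quad (t>0),\tag{1}$$

$$\mathbb P(S\le t)\le e^{-\mu}(e\mu/t)^t\quad (0<t\le\mu),\tag{2}$$

$$\mathbb P(|S-\mu|\ge\epsilon\bar\mu)\le 2e^{-\epsilon^2\bar\mu/3}\quad(\bar\mu\ge\mu,\ 0<\epsilon\le1).\tag{3}$$

We also need one result on random matrices.

**Lemma 1** ([20, Corollary 3.12 and Remark 3.13]). *Let $E$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in absolute value. Let $v=\max_i\sum_j\mathbb E E_{ij}^2$. Then $\mathbb P(\|E\|\ge5\sqrt v+t)\le ne^{-ct^2}$ for all $t\ge0$, with $c$ universal.*

## III. Clustered network model

In [9], the nodes are independent uniform points of the $k$-dimensional unit torus. Nodes at distance $d$ are joined in $\mathcal G_T$, independently, with probability $K\min\{1,(C/d)^\beta\}$. Here $\beta>k$ is fixed, while $K=K(n)\le1$ and $C=C(n)$ may vary. The clustering coefficient is $\Theta(K)$.

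We take $C$ as the unit of length. The positions $x_i$ then lie in a torus $\mathcal H$ of side $\ell=1/C$, with $m=nC^k$ nodes per unit volume on average. Writing $|x|$ for the distance from $x$ to the origin of $\mathcal H$, we have

$$p_{ij}=Kf(x_i-x_j),\qquad f(x)=\min\{1,|x|^{-\beta}\}.$$

Let $I=\int_{\mathcal H}f$ and $D=KmI$, so that the mean degree is $(1-1/n)D$. Throughout, we assume that for some constants $d_0>0$ and $\kappa\in(0,1]$,

$$D\ge d_0\log n,\qquad \sqrt k\,\ell/2\ge1+\kappa.\tag{4}$$

The first condition is that of [9]. The second says that the diameter of $\mathcal H$ exceeds $1$ by a fixed margin. It holds whenever $C\to0$, and it only excludes the Erdős–Rényi limit, in which all $p_{ij}$ are asymptotically equal. Under (4) we have $I=\Theta(1)$, $D=O(m)$ and $m=O(n)$. The attacker knows the parameters of the model, but no positions.

Let $P=(p_{ij})$, with $p_{ii}=K$.

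**Lemma 2.** *There is a constant $\Lambda=\Lambda(d_0)\ge1$ such that w.h.p. all degrees of $\mathcal G_T$ and all row sums of $P$ are at most $\Lambda D$. Moreover, if $X$ is the adjacency matrix obtained by keeping each edge of $\mathcal G_T$ independently with probability $\alpha$, then w.h.p.*

$$\|X-\alpha P\|\le\Lambda\sqrt D.\tag{5}$$

*Proof.* Given $x_i$, the degree of $i$ and the sum $\sum_{j\ne i}p_{ij}$ are sums of independent $[0,1]$-valued variables with mean at most $D$. Apply (1) and a union bound. Then condition on the positions and apply Lemma 1 with $t=O(\sqrt{\log n})$. The diagonal of $\alpha P$ adds at most $1$ to the norm. ∎

By (5), all node sets $S,T$ simultaneously satisfy

$$\big|\mathbf 1_T^{\top}(X-\alpha P)\mathbf 1_S\big|\le\Lambda\sqrt{D|S||T|}.\tag{6}$$

Positions will be estimated through the convolution $g=f*f$ on $\mathcal H$. The next lemma is proved in Appendix A. Its constants do not depend on $\ell$.

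**Lemma 3.**

(a) *The functions $f$, $\log f$ and $\log g$ are $\beta$-Lipschitz, and $g$ is $\beta I$-Lipschitz.*

(b) *For each $h\in(0,1]$ there is $c_h>0$ such that $g(0)-g(v)\ge c_h$ whenever $|v|\ge h$.*

(c) *There is a set $\mathcal Z\subset\mathcal H$, of size bounded in terms of $k,\beta,\kappa$, such that for all $x\in\mathcal H$ and $|y|\le3$,*

$$\max_{z\in\mathcal Z}|g(x-z)-g(y-z)|\ge c\min\{1,|x-y|\}.$$

## IV. Overview and main results

Fix $k\ge1$, $\beta>k$, $s\in(0,1]$ and $\kappa$, and assume (4).

**Theorem 1.** *There is a constant $d_1$ such that, for every $K(n)\in(0,1]$, if $D\ge d_1\log n$ then a randomized polynomial-time algorithm with no seeds matches all $n$ nodes correctly w.h.p.*

When $K\to0$, which includes the whole sparse-cluster regime of [9], we find the exact constant. Let

$$D^*=\max\Big\{\frac{\log n}{s},\ \frac{\log (nm)}{2s^2}\Big\}.$$

**Theorem 2.** *Let $K\to0$ and fix $\epsilon\in(0,1)$.*

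(a) *For any $d_0>0$, a randomized polynomial-time algorithm with no seeds w.h.p. matches all but $O(n/D)$ nodes and makes no error.*

(b) *If $D\ge(1+\epsilon)D^*$, such an algorithm w.h.p. matches all nodes correctly.*

(c) *If $D\le(1-\epsilon)D^*$, every seedless algorithm, whatever its running time, w.h.p. fails to match all nodes correctly.*

**Table I. Main results**

| Scenario | Seeds in [9] (almost all nodes) | Seeds here (all nodes) | Degree required here |
|---|---|---|---|
| $K=o(m^{-\gamma})$ for some $\gamma>0$ | $\Theta(\log m/K)$ | $0$ | $(1+\epsilon)D^*$, optimal |
| $K=m^{-o(1)}$ and $K\to0$ | $O(m^\epsilon)$ | $0$ | $(1+\epsilon)D^*$, optimal |
| $K=\Theta(1)$ | $O(m^\epsilon)$ | $0$ | $d_1\log n$ |

If $s<1$ and $m\le n^{1-\Omega(1)}$, then $D^*$ is smaller than $\log n/s^2$ by a constant factor. Near $D^*$, the algorithm thus identifies even users who have no edge common to the two networks. The exponent of the running time depends only on $k,\beta,\kappa$. It is large, and we make no claim of practicality.

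The algorithm has two phases. The first uses a small fraction of the edges to locate the nodes of a bounded region, and divides part of that region into many small cells. For each cell, it records how many more neighbors a node has in one half than in the other. The cells are so small that the mean of this difference is negligible. What remains is edge noise, which is correlated across the two graphs only for good pairs. This gives a short list of candidates for most nodes of one small cube (Section V).

The second phase uses the remaining edges to turn the lists into error-free matches and to propagate them. For sparse clusters it counts common neighbors (Section VI). For dense clusters it uses a covariance test (Section VII).

## V. Candidate lists in place of seeds

### A. Splitting the edges

Let $\theta\in(0,1/2)$ be a small constant. Keep each edge of $\mathcal G_1$ and of $\mathcal G_2$ independently with probability $\theta$, and call the resulting adjacency matrices $A$ and $B$. They are independent samples of $\mathcal G_T$ with sampling probability $\sigma=\theta s$. A link is *used* if it is an edge of $A$ or $B$, and *fresh* otherwise. Let $\mathcal F$ denote the positions, the hidden relabeling, $A$ and $B$.

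**Lemma 4.** *Given $\mathcal F$, the states of distinct links are independent. A fresh link $\{i,j\}$ belongs to $\mathcal G_1$ with probability in $[(1-2\theta)sp_{ij},\,sp_{ij}]$, and likewise for $\mathcal G_2$. It belongs to $\mathcal G_\cap$ with probability in $[(1-2\theta)s^2p_{ij},\,s^2p_{ij}]$. For every $\zeta>0$, if $\theta$ is small enough in terms of $\zeta$ and $d_0$, then w.h.p. each node lies in at most $\zeta D$ used links.*

*Proof.* Given the positions, links are independent, and the conditioning acts on each separately. A link is fresh with probability between $(1-\sigma)^2$ and $1$. It is fresh and in $\mathcal G_1$ with probability $sp_{ij}(1-\theta)(1-\sigma)$. It is fresh and in $\mathcal G_\cap$ with probability $s^2p_{ij}(1-\theta)^2$. Dividing gives the bounds. The number of used links at a node is binomial with mean at most $2\theta D$, so (1) gives the last claim. ∎

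### B. Building the lists

Fix $w\in\mathcal H$ with $|w|=1+\kappa$. There is a constant $f_0>0$ such that

$$f_0\le f(x)\le1-f_0\quad\text{whenever $x$ is within $\kappa/2$ of $w$ or of $-w$.}\tag{7}$$

Let $b=\kappa/(2\sqrt k)$, $U=[-b/2,b/2]^k$ and $Q=w+U$. The cubes $U$ and $Q$ are more than $1$ apart, and (7) applies to every difference between a point of $U$ and a point of $Q$.

Divide $Q$ into $q$ cubic *cells* of side $\eta=b/\lceil D^{2/(2k+3)}\rceil$, and cut each cell into two congruent boxes, its positive and negative halves. Then

$$q\ge D^{2/5},\qquad D\eta^k=\Theta(D^{3/(2k+3)}),\qquad D\eta^{k+2}\to0.\tag{8}$$

Set $\Delta=\lceil m/D^2\rceil$ and $\chi=\sigma f_0/2$. Steps 1–3 below are described for $A$ and are also carried out for $B$.

1. **Denoising.** Let $M=A/(\sigma Km)$ and $\tau=\Lambda\sqrt D/(\sigma Km)$. Obtain $\hat F$ from $M$ by replacing each eigenvalue $\lambda$ with $\operatorname{sign}(\lambda)(|\lambda|-\tau)_+$. Put $H=m\hat F^2$.

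2. **Positions.** Choose an *anchor* node $a_z$ for each $z\in\mathcal Z$. For each node $j$, let $\hat x_j$ minimize $\max_z|H_{a_zj}-g(y-z)|$ over the points $y$ of a $1/n$-net of $U\cup Q$. If the minimum exceeds $\eta$, leave $\hat x_j$ undefined.

3. **Signatures.** For each cell, take the two sets of nodes whose estimated positions lie in its two halves. Discard as few nodes as possible so that the two sets have the same size, at most $m\eta^k/2$. Let $\Psi$ be the $n\times q$ matrix whose column for this cell is $+1$ on the first set, $-1$ on the second and $0$ elsewhere. The signature $\hat Y_u$ is row $u$ of $A\Psi$. Write $\hat Y'_v$ for the signatures obtained from $B$.

4. **Lists.** Put $v$ in $L(u)$ if $u$ was located in $U$ using $A$, $v$ was located in $U$ using $B$, and $\hat Y_u,\hat Y'_v$ are nonzero with cosine at least $\chi$. Then empty every list with more than $\Delta$ entries.

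We try every choice of anchors in both graphs. This produces $n^J$ list assignments $L$, where $J=2|\mathcal Z|$. It is enough to compute $H$ and $g$ to accuracy $n^{-2}$, so the total time is polynomial.

**Theorem 3.** *The $n^J$ assignments are determined by $\mathcal F$, and all their lists have at most $\Delta$ entries. For every fixed $\theta$, w.h.p. one of them satisfies $u\in L(u)$ for all but $o(m)$ nodes $u$ with $x_u\in U$.*

*Proof.* See Appendix B. ∎

We call the first such assignment *correct*. The algorithm never has to recognize it, because the tests that follow make no errors on any of the assignments.

## VI. Sparse clusters

Let $r=\delta D$ for a small constant $\delta$. Let $W$ be $A$ divided by its largest row sum, and put $t=\lceil3\log n/\log D\rceil$. Write $u\approx v$ if $u=v$ or $(W^{2t+1})_{uv}\ge n^{-\epsilon/4}/m$. The row sums of $W$ are at most $1$, so each node is related to at most $1+mn^{\epsilon/4}$ nodes. The procedure has three steps.

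- **S1.** For each assignment $L$, match every pair $[i,j]$ with $\big|N_2(j)\cap\bigcup_{u\in N_1(i)}L(u)\big|\ge r$.
- **S2.** Run PGM with threshold $r$ from the pairs matched in S1.
- **S3.** Match a remaining pair $[i,j]$ if there are pairs $[u,u']$ and $[v,v']$, matched in S1–S2, with $u\in N_1(i)$, $v'\in N_2(j)$ and $u\approx v$.

**Theorem 4.** *For every $d_0>0$ and $\epsilon\in(0,1)$ there are $\delta,\theta,K_0>0$ such that the following holds w.h.p. when $K\le K_0$. Steps S1–S2 make no error and leave $O(n/D)$ nodes unmatched. If $D\ge(1+\epsilon)D^*$, step S3 matches all the remaining nodes correctly.*

We choose the constants in the order $\delta,\theta,K_0$, each sufficiently small. In particular, we take $\theta\le\epsilon/100$ such that Lemma 4 holds with $\zeta=\min\{\delta/4,\epsilon/100\}$.

Partition $\mathcal H$ into cubic *blocks* of side $\ell/\lceil\sqrt k\,\ell\rceil$. A block has diameter at most $1$ and volume $\Theta(1)$. Fix a constant $R$ with $\int_{|x|>R}f\le\epsilon I/40$. Since $m\ge d_0\log n/(K_0I)$, for small $K_0$ inequality (3) gives two facts w.h.p. Every block contains between half and twice its expected number of nodes, and

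$$\sum_{j\ne i:\ |x_j-x_i|\le R}p_{ij}\ge(1-\epsilon/20)D\quad\text{for all }i.\tag{9}$$

### A. Matching almost all nodes

*No errors.* Fix an assignment $L$ and a bad pair $[i,j]$. Condition on $\mathcal F$ and on all links at $i$. We may assume that $|N_1(i)|\le\Lambda D$ and that $j$ has at most $r/4$ used links. The union of lists in S1 is now a fixed set of at most $\Lambda D\Delta$ nodes. Apart from $\{i,j\}$ and the used links, the links from $j$ to this set belong to $\mathcal G_2$ independently, each with probability at most $K$. By (1), the pair is accepted with probability at most

$$\big(2e\Lambda\Delta K/\delta\big)^{\delta D/2}.$$

Since $\Delta K\le K_0+O(1/D)$, this is at most $n^{-J-3}$ for small $K_0$. Hence S1 makes no error w.h.p. The same calculation with $L(u)=\{u\}$ shows that $|N_1(i)\cap N_2(j)|<r$ for all $i\ne j$. Therefore S2 makes no error either.

*Starting the wave.* Let $L$ be the correct assignment and let $U'=\{u:x_u\in U,\ u\in L(u)\}$. This set is determined by $\mathcal F$, and w.h.p. $|U'|\ge mb^k/2$. A node $i$ in the block containing the origin has $\sum_{u\in U'\setminus\{i\}}p_{iu}\ge cD$, with $c$ independent of $\delta,\theta,K_0$. For small $\delta$, Lemma 4 shows that its number of $\mathcal G_\cap$-neighbors in $U'$ has conditional mean at least $2r$. By (3), S1 matches $[i,i]$ with probability $1-o(1)$. By Markov's inequality, w.h.p. at least half of this block is matched.

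*Propagation.* Consider the matching at the end of S2. Suppose that at least half of some block is matched, and let $S$ be its set of matched nodes. Let $T$ be the set of unmatched nodes in the same block or in an adjacent one. Each node of $T$ has fewer than $r$ neighbors in $S$ in $\mathcal G_\cap$, while $p_{ij}\ge2^{-\beta}K$ on $T\times S$. Applying (6) to $\mathcal G_\cap$,

$$\delta D|T|\ge cD|T|-\Lambda\sqrt{D|S||T|},$$

again with $c$ independent of $\delta,\theta,K_0$. For $\delta\le c/2$ this gives $|T|=O(m/D)$. In particular, every adjacent block is also at least half matched. By induction, every block has $O(m/D)$ unmatched nodes, with a uniform constant. There are $O(n/m)$ blocks, so the first claim of Theorem 4 follows.

### B. Matching the remaining nodes

Assume now that $D\ge(1+\epsilon)D^*$. We first show that $\approx$ relates most nearby nodes.

**Lemma 5.** *W.h.p. there is a set of* regular *nodes, determined by $\mathcal F$ and missing $O(m/D)$ nodes of each block, such that $u\approx v$ for all regular $u,v$ with $|x_u-x_v|\le2R$.*

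*Proof.* Let $S$ be the node set of a block. By (5), the restriction of $A$ to $S$ is $\sigma K\mathbf 1\mathbf 1^\top+E_S$ with $\|E_S\|\le\Lambda\sqrt D$. Its top eigenvalue is $\lambda\ge cD$, and the others are at most $\Lambda\sqrt D$ in absolute value.

Let $\phi$ be a top unit eigenvector. The vector $\lambda\phi-E_S\phi$ is constant, so after a choice of sign $\phi$ is within $O(D^{-1/2})$ of $\mathbf 1/\sqrt{|S|}$. Call $u\in S$ regular if $\phi_u\ge1/(2\sqrt{|S|})$. All but $O(m/D)$ nodes of $S$ are regular.

We have $t=o(\log n)$ and $D^{-t/2}\le n^{-3/2}$. For regular $u,u'\in S$, keeping only the walks inside $S$ gives

$$(A^t)_{uu'}\ge\lambda^t\Big(\frac1{4|S|}-n^{-3/2+o(1)}\Big).$$

Dividing by $(\Lambda D)^t$, we obtain $(W^t)_{uu'}\ge n^{-o(1)}/m$.

Now let $u,v$ be regular and at most $2R$ apart. By (6), the entries of $A$ between the regular nodes of their two blocks sum to at least $cDm$. Summing over the middle step of a walk gives $(W^{2t+1})_{uv}\ge n^{-o(1)}/m$. ∎

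Call a node *weak* if it has fewer than $3r$ neighbors in $\mathcal G_\cap$.

**Lemma 6.** *W.h.p. the following hold.*

(a) *No two weak nodes are adjacent in $\mathcal G_1$ or in $\mathcal G_2$.*

(b) *There are no distinct weak nodes $i,j$ with neighbors $u\in N_1(i)$, $v\in N_2(j)$ such that $u\approx v$.*

(c) *In each of $\mathcal G_1$ and $\mathcal G_2$, every node has a regular neighbor within distance $R$.*

*Proof.* Condition on $\mathcal F$, and disregard any three prescribed links at a node $i$. By (9) and Lemma 4, the number of its other fresh links that lie in $\mathcal G_\cap$ has mean at least $(1-\epsilon/8)s^2D$. By (2), for small $\delta$ this number is below $3r$ with probability at most

$$\exp\big(-(1-\epsilon/8)s^2D+3\delta D\log(e/(3\delta))\big)\le\pi_0:=e^{-(1-\epsilon/4)s^2D}.$$

Since $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$, the hypothesis on $D$ gives $nmD^2\pi_0^2\le n^{-\epsilon/2+o(1)}$.

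Put $\bar p_{ij}=1$ on used links and $\bar p_{ij}=p_{ij}$ on fresh ones. The row sums of $\bar p$ are at most $2\Lambda D$. The expected number of violations of (a) is at most $2\sum_{i\ne j}\bar p_{ij}\pi_0^2=o(1)$.

By (a), we may assume in (b) that $u,v\notin\{i,j\}$. When bounding the probability that $i$ and $j$ are weak, disregard the links inside $\{i,j,u,v\}$. The four requirements then concern disjoint sets of links, and they hold together with probability at most $\bar p_{iu}\bar p_{jv}\pi_0^2$. The sum over $u\approx v$ and $i\ne j$ is at most

$$n(1+mn^{\epsilon/4})(2\Lambda D)^2\pi_0^2=o(1).$$

For (c), the nodes that are not regular contribute $O(Km/D)=O(1)$ to (9). A given node therefore fails in a given graph with probability at most $e^{-(1-\epsilon/8)sD}\le n^{-1-\epsilon/2}$. ∎

*End of the proof of Theorem 4.* We claim that every node left unmatched by S2 is weak. Let $T$ be the set of unmatched nodes that are not weak. In $\mathcal G_\cap$, a node of $T$ has fewer than $r$ matched neighbors. By Lemma 6(b) with $u=v$, it has at most one weak neighbor. It therefore has at least $r$ neighbors in $T$.

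On the other hand, $T$ has $O(m/D)$ nodes per block, and by Lemma 3(a) the suprema of $f(x_i-\cdot)$ over the blocks sum to $O(I)$. Hence $\sum_{j\in T}p_{ij}=O(1)$ for every $i$. Now (6) gives $\delta D|T|\le(O(1)+\Lambda\sqrt D)|T|$, so $T$ is empty.

By Lemma 6(b), S3 then accepts no bad pair. If $i$ is unmatched, Lemma 6(c) gives regular nodes $u\in N_1(i)$ and $v\in N_2(i)$ at most $2R$ apart. By Lemma 6(a) they are not weak, so they are matched. By Lemma 5, $u\approx v$. Hence S3 accepts $[i,i]$. ∎

Theorem 4 implies Theorem 2(a) and (b). Part (c) is proved in Appendix C.

## VII. Dense clusters

As observed in [9], when $K$ is bounded below, a bad pair of nearby nodes can have almost as many common neighbors as a good pair. We remove this effect by centering the count within a small cluster.

**Theorem 5.** *For every $K_0>0$ there is $d_1\ge1$ such that, if $K\ge K_0$ and $D\ge d_1\log n$, the procedure below w.h.p. matches all nodes correctly.*

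### A. The de-anonymization procedure

We use the earlier lemmas with $d_0=1$. Here $m=\Theta(D)$, so $\Delta=1$ for large $n$, and each list assignment is a partial map from $\mathcal G_1$ to $\mathcal G_2$. Set

$$\gamma=s^2K_0f_0^2/4,\qquad h=\min\{b/4,\ \gamma/(40\beta)\}.$$

For each node $a$, let $\mathcal C_a$ be the set of nodes $u\ne a$ that have at least $\sigma^2K^2m\,(g(0)-c_h/2)$ common neighbors with $a$ in $A$.

Let $X,X'$ be the adjacency matrices of $\mathcal G_1,\mathcal G_2$. For a partial map $\varphi$, define

$$\Gamma_{a,\varphi}(i,j)=\operatorname{av}\big(X_{iu}X'_{j\varphi(u)}\big)-\operatorname{av}(X_{iu})\,\operatorname{av}\big(X'_{j\varphi(u)}\big).$$

Here $\operatorname{av}$ is the average over $u\in\mathcal C_a$, and $X'_{j\varphi(u)}=0$ where $\varphi$ is undefined. To *test* $(a,\varphi)$ means to match every pair with $\Gamma_{a,\varphi}(i,j)\ge2\gamma$.

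- **D1.** Test $(a,L)$ for every node $a$ and every assignment $L$.
- **D2.** Whenever all nodes of some $\mathcal C_a$ are matched, test $(a,\varphi)$ with $\varphi$ the current matching. Do this once for each $a$.

### B. Proof of Theorem 5

*The clusters.* Given $x_a$ and $x_u$, the number of common neighbors of $a$ and $u$ in $A$ is binomial with mean $(1-2/n)\sigma^2K^2m\,g(x_a-x_u)$. If $d_1$ is large in terms of $\theta$, then by (3) w.h.p. all these counts are within $\sigma^2K^2m\,c_h/4$ of $\sigma^2K^2m\,g(x_a-x_u)$.

By Lemma 3, $\mathcal C_a$ then lies within distance $h$ of $x_a$, and it contains all other nodes within distance $h'=c_h/(4\beta I)\le h$. For large $d_1$, applying (3) to a fine partition into cubes shows that w.h.p. every ball of radius $h'$ contains at least $c_1m+1$ nodes. Thus $|\mathcal C_a|\ge c_1m$, where $c_1>0$ does not depend on $\theta$.

We may therefore first choose $\theta\le\gamma/40$ so that each node has at most $\gamma c_1m/40$ used links, and then choose $d_1$.

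*Concentration.* Condition on $\mathcal F$, fix $a$ and $i$, and put $p=Kf(x_i-x_a)$. For fixed weights $y_u\in\{0,1\}$, Lemmas 3(a) and 4 show that the mean of $\operatorname{av}(X_{iu}y_u)$ differs from $sp\operatorname{av}(y_u)$ by at most

$$\beta h+2\theta+\gamma/40+o(1)\le\gamma/8.$$

This remains true if we also condition on all links at one other node. By Hoeffding's inequality,

$$\big|\operatorname{av}(X_{iu}y_u)-sp\operatorname{av}(y_u)\big|\le\gamma/4\tag{10}$$

except with probability $2e^{-\gamma^2c_1m/32}$, which is at most $n^{-J-4}$ for large $d_1$.

*No errors.* Let $\varphi$ be one of the assignments or the true correspondence, and let $i\ne j$. Condition on the links at $j$. Applying (10) with $y_u=X'_{j\varphi(u)}$ and with $y_u=1$ gives $|\Gamma_{a,\varphi}(i,j)|\le\gamma/2$. W.h.p. this holds for all $O(n^{J+3})$ choices of $a,\varphi,i,j$. So D1 makes no error. By induction, every test in D2 uses the true correspondence on $\mathcal C_a$ and makes no error either.

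*Good pairs.* Let $\varphi$ be the true correspondence. As in (10), w.h.p. for all $a$ and $i$, the averages of $X_{iu}X'_{iu}$, $X_{iu}$ and $X'_{iu}$ are within $\gamma/4$ of $s^2p$, $sp$ and $sp$ respectively. If $x_i$ is within $\kappa/2$ of $x_a+w$ or of $x_a-w$, then (7) gives

$$\Gamma_{a,\varphi}(i,i)\ge s^2p(1-p)-3\gamma/4\ge3\gamma.\tag{11}$$

*Propagation.* Call a point $z\in\mathcal H$ *covered* if all nodes within distance $2h$ of it are eventually matched. Take a node $a$ within $h$ of the origin. The nodes of $\mathcal C_a$ lie in $U$, so the correct assignment agrees with the true correspondence on all but $o(m)$ of them. This changes the left side of (11) by $o(1)$, so after D1 the point $w$ is covered.

Suppose that $z$ is covered, and take a node $a$ within $h$ of $z$. All of $\mathcal C_a$ is matched, so D2 tests it. Since $4h\le\kappa/2$, (11) shows that every point within $h$ of $z+w$ or of $z-w$ is covered. Applying this twice, every point within $h$ of $z$ is covered. Hence all of $\mathcal H$ is covered. ∎

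*Proof of Theorem 1.* Take $K_0$ from Theorem 4 with $d_0=1$ and $\epsilon=1/2$. Use Theorem 4 when $K\le K_0$ and Theorem 5 otherwise. Since $D^*\le(1+o(1))\log n/s^2$, one constant $d_1$ serves both cases. ∎

## VIII. Conclusions

In the clustered model of [9], the latent geometry does the work of the seeds. For every constant sampling probability, an attacker who sees only the two graphs can identify all users in polynomial time at logarithmic degree. When $K\to0$, the attack reaches the information-theoretic threshold. We have not determined the optimal degree constant for $K=\Theta(1)$, and we leave open whether the enumeration of anchors can be replaced by a fast procedure.

## Appendix A. Proof of Lemma 3

We represent points of $\mathcal H$ by vectors in $[-\ell/2,\ell/2]^k$.

(a) The function $\log f(x)=-\beta\log\max\{1,|x|\}$ is $\beta$-Lipschitz. The inequality $f(x+v)\le e^{\beta|v|}f(x)$ passes to $g$ by convolution. The remaining claims follow from $f\le1$ and $g\le I$. We also have $|\nabla f|\le\beta f$ almost everywhere.

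(b) Since $f$ is even,

$$g(0)-g(v)=\tfrac12\int_{\mathcal H}(f(y)-f(y+v))^2\,dy.$$

By (a), it suffices to find one $y$ at which $|f(y)-f(y+v)|$ is bounded below by a constant. There are three cases.

- If $|v|\ge2$, take $y=0$.
- If $|v|<2$ and $\ell\ge6$, take $y=v/|v|$. Then $f(y)=1$ and $f(y+v)\le(1+h)^{-\beta}$.
- If $\ell<6$, take $y=(\ell/2,\dots,\ell/2)$, so that $1+\kappa\le|y|\le3\sqrt k$. Then $|y+v|^2=\sum_{j=1}^k(\ell/2-|v_j|)^2\le|y|^2-h^2$. The slope of $d\mapsto d^{-\beta}$ is bounded away from zero on $[1,3\sqrt k]$, which gives the claim.

(c) Let $v=x-y\ne0$ and $\psi=g(\cdot+v)-g=f*(f(\cdot+v)-f)$. The Lipschitz constant of $\psi$ is at most

$$\|\nabla f\|_1\,\|f(\cdot+v)-f\|_\infty\le\beta^2I\min\{1,|v|\}.$$

Take $h=1/(2\sqrt k)$. We claim that some $y_0$ with $|y_0|\le1$ satisfies $|\psi(y_0)|\ge c_h\min\{1,|v|\}$. If $|v|\ge h$, take $y_0=0$. Otherwise let $N=\lceil h/|v|\rceil$. Then $h\le N|v|\le2h\le\min\{1,\ell/2\}$, and

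$$\Big|\sum_{j=0}^{N-1}\psi(jv)\Big|=g(0)-g(Nv)\ge c_h.$$

One of the terms has absolute value at least $c_h/N\ge c_h|v|$, which proves the claim.

Let $\mathcal Z$ be a net of mesh $c_h/(2\beta^2I)$ in the ball of radius $4$ about the origin, and let $z\in\mathcal Z$ be closest to $y-y_0$. Then

$$|g(x-z)-g(y-z)|=|\psi(y-z)|\ge\tfrac12c_h\min\{1,|v|\}.\qquad∎$$

## Appendix B. Proof of Theorem 3

The first statement holds by construction. In this appendix, constants may depend on $\sigma$. Steps 1–4 are written for $A$ and apply equally to $B$.

**Step 1: $H$ approximates $g$.** Let $F=P/(Km)$, and write $f_{ij}=f(x_i-x_j)$ and $g_{ij}=g(x_i-x_j)$. By (5), the event $\mathcal E=\{\|M-F\|\le\tau\}$ holds w.h.p., and $\tau=O(D^{-1/2})$.

On $\mathcal E$ we have $\|\hat F-F\|\le2\tau$. By Weyl's inequality, each eigenvalue of $\hat F$ is at most the corresponding eigenvalue of $F$ in absolute value, so $\|\hat F\|_F\le\|F\|_F$. From $\hat F^2-F^2=\hat F(\hat F-F)+(\hat F-F)F$ we get $\|H-mF^2\|_F\le4\tau m\|F\|_F$. Since $\mathbb E\|F\|_F^2\le(n+nmI)/m^2$,

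$$\mathbb E\big[\mathbf 1_{\mathcal E}\|H-mF^2\|_F^2\big]=O(nm/D).$$

Next, $(mF^2)_{ij}=m^{-1}\sum_uf_{iu}f_{uj}$. For $i\ne j$, given $x_i$ and $x_j$, this has mean $(1-2/n)g_{ij}+2f_{ij}/m$ and variance at most $g_{ij}/m$. Its mean squared distance from $g_{ij}$ is therefore $O((f_{ij}+g_{ij})/m)$, which has expectation $O(1/n)$. For $i=j$ the same calculation gives $O(1/m)$. These errors sum to $O(n)=O(nm/D)$.

By symmetry among the nodes, the quantity

$$\varepsilon_a=\mathbf 1_{\mathcal E}\sum_j(H_{aj}-g_{aj})^2$$

has mean $O(m/D)$ for every $a$.

**Step 2: good anchors exist.** Let $\rho=D^{-1/(k+1)}$. Then $\rho=o(\eta)$, $\rho^2\ge1/D$ and $m\rho^k\to\infty$. The model is invariant under translations, so $\varepsilon_a$ is independent of $x_a$. Hence, for $z\in\mathcal Z$,

$$\mathbb E\sum_{a:\,|x_a-z|\le\rho}\varepsilon_a=O(m\rho^k\cdot m/D).$$

W.h.p. the sum has $\Theta(m\rho^k)$ terms. Let $a_z$ be the node giving the smallest, so that $\varepsilon_{a_z}=O_P(m/D)$.

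By Lemma 3(a), $|g(x_j-x_{a_z})-g(x_j-z)|=O(\rho)\,g(x_j-z)$. Also $\mathbb E\sum_jg(x_j-z)^2=O(m)$. For these anchors, the errors $e_j=\max_z|H_{a_zj}-g(x_j-z)|$ thus satisfy

$$\sum_je_j^2=O_P(m\rho^2).\tag{12}$$

We show that the assignment built from these anchors, and from the analogous ones for $B$, has the required property.

**Step 3: few nodes are misplaced.** By Lemma 3(c), whenever $\hat x_j$ is defined,

$$\min\{1,|\hat x_j-x_j|\}=O(\eta+e_j).\tag{13}$$

Classify a position as lying in $U$, in a particular half-cell, or elsewhere, with undefined estimates counted as elsewhere. Call $j$ *misplaced* if $x_j$ and $\hat x_j$ are in different classes.

Let $\xi=\sqrt{\rho\eta}$. By (12), only $o(m)$ nodes have $e_j>\xi$. Suppose that $e_j\le\xi$.

- If $x_j\in U\cup Q$, the minimum defining $\hat x_j$ is at most $\xi+O(1/n)<\eta$. Lemma 3(c) then gives $|\hat x_j-x_j|=O(\xi)$. So $j$ can be misplaced only if $x_j$ is within $O(\xi)$ of the boundary of a half-cell.
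- If $x_j\notin U\cup Q$, then by (13) $j$ can be misplaced only if $x_j$ is within $O(\eta)$ of $U\cup Q$.

These two deterministic regions have total volume $O(\xi/\eta+\eta)=o(1)$. Hence $o(m)$ nodes are misplaced.

Let $\Psi^*$ be the matrix built like $\Psi$, but from the true positions and with no discarding. By (3) and (8), w.h.p. every half-cell contains $(1+o(1))m\eta^k/2$ nodes, uniformly over the cells. The sizes of the estimated half-cells thus deviate from $m\eta^k/2$ by $o(m)$ in total. Since also $q=o(m)$, only $o(m)$ nodes are discarded, and

$$\|\Psi-\Psi^*\|_F^2=o(m).\tag{14}$$

**Step 4: the signatures are close to pure noise.** Let $E=A-\sigma P$, and let $Y_u$ be row $u$ of $E\Psi^*$. Define $Y'_u$ in the same way from $B$, with the same $\Psi^*$. We have

$$A\Psi-E\Psi^*=E(\Psi-\Psi^*)+\sigma P\Psi.$$

By (5) and (14), $\|E(\Psi-\Psi^*)\|_F^2=o(mD)$. This uses only the operator norm of $E$, so the dependence of $\Psi$ on $A$ does not matter.

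For the second term, let $y_\nu$ be the center of cell $\nu$. Column $\nu$ of $\Psi$ sums to zero, so by (13),

$$|(P\Psi)_{u\nu}|=K\Big|\sum_j\big(f(x_u-x_j)-f(x_u-y_\nu)\big)\Psi_{j\nu}\Big|=O(K)\sum_j(\eta+e_j)|\Psi_{j\nu}|.$$

The columns have disjoint supports of size at most $m\eta^k$. By Cauchy–Schwarz, (12) and (8), w.h.p. every row of $P\Psi$ has squared norm

$$O(K^2m\eta^k)\Big(m\eta^2+\sum_je_j^2\Big)=O(D^2\eta^{k+2})=o(D).$$

W.h.p. $U$ contains $\Theta(m)$ nodes. Thus, for some sequence $\epsilon_n\to0$, w.h.p. all but $o(m)$ of them satisfy

$$\|\hat Y_u-Y_u\|\le\epsilon_n\sqrt D,\qquad\|\hat Y'_u-Y'_u\|\le\epsilon_n\sqrt D.\tag{15}$$

**Step 5: the noise separates good pairs from bad pairs.** Condition on positions with the typical counts in $U$ and in the half-cells. For a node $u$ in $U$, let $D_u=\sum_{j:x_j\in Q}p_{uj}=\Theta(D)$. By (7),

$$\sigma f_0D_u\le\mathbb E\|Y_u\|^2=\mathbb E\|Y'_u\|^2\le\sigma D_u,$$

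$$\mathbb E\langle Y_u,Y'_u\rangle=\sum_{j:x_j\in Q}\sigma^2p_{uj}(1-p_{uj})\ge\sigma^2f_0D_u.$$

For distinct nodes $u,v$ in $U$, the products $\langle Y_u,Y_v\rangle$ and $\langle Y_u,Y'_v\rangle$ have mean zero, because $U$ and $Q$ are disjoint.

Each coordinate of $Y_u$ or $Y'_u$ is a sum of independent centered variables bounded by $1$. Its variance is $O(D/q)$, and $D/q\to\infty$. By Rosenthal's inequality, its $L^{140}$ norm is $O(\sqrt{D/q})$.

Each inner product above, including the squared norms, is therefore a sum of $q$ independent terms of $L^{70}$ norm $O(D/q)$. By Rosenthal's inequality again, its deviation from its mean has $L^{70}$ norm $O(D/\sqrt q)$. The deviation thus exceeds $Dq^{-1/4}$ with probability $O(q^{-70/4})=O(D^{-7})$.

Call a node $u$ in $U$ *accurate* if it is misplaced in neither graph, satisfies (15), and has $\|Y_u\|^2$, $\|Y'_u\|^2$ and $\langle Y_u,Y'_u\rangle$ within $Dq^{-1/4}$ of their means. Call an ordered couple $(u,v)$ of distinct nodes in $U$ *exceptional* if $|\langle Y_u,Y_v\rangle|$ or $|\langle Y_u,Y'_v\rangle|$ exceeds $Dq^{-1/4}$. By Markov's inequality, w.h.p. all but $o(m)$ nodes in $U$ are accurate, and at most $m^2D^{-6}$ couples are exceptional.

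For accurate $u$, the cosine of $\hat Y_u$ and $\hat Y'_u$ is at least $\sigma f_0-o(1)>\chi$. For distinct accurate $u,v$ that do not form an exceptional couple, the cosines of $\hat Y_u$ with $\hat Y_v$ and with $\hat Y'_v$ are $o(1)$, uniformly.

**Step 6: few lists are emptied.** Consider the lists before any is emptied. Every accurate $u$ belongs to $L(u)$. Take any node $v$, accurate or not, and suppose that it belongs to the lists of $N$ accurate nodes $u$. Projecting the sum of their normalized signatures on the direction of $\hat Y'_v$ gives

$$\chi^2N^2\le\Big\|\sum_u\hat Y_u/\|\hat Y_u\|\Big\|^2\le N+m^2D^{-6}+o(N^2).$$

Hence $N=O(1+mD^{-3})=O(\Delta)$.

Now count the entries $v\ne u$ in the lists of accurate nodes $u$. Those with $v$ accurate come from exceptional couples. Only $o(m)$ nodes $v$ that are not accurate are located in $U$ using $B$, and each contributes $O(\Delta)$ entries. The total is at most

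$$m^2D^{-6}+o(m)\,O(\Delta)=o(m\Delta).$$

An accurate node whose list is emptied accounts for at least $\Delta$ of these entries. So only $o(m)$ accurate nodes lose their lists. ∎

## Appendix C. Proof of Theorem 2(c)

We give the attacker the positions of all nodes of $\mathcal G_1$. Let $X,X'$ be the two adjacency matrices under a candidate correspondence. The posterior probability of that correspondence is proportional to $\prod_{\{i,u\}}\lambda_{iu}(X_{iu},X'_{iu})$, where, with $p=p_{iu}$,

$$\lambda_{iu}(1,1)=ps^2,\qquad\lambda_{iu}(1,0)=\lambda_{iu}(0,1)=ps(1-s),\qquad\lambda_{iu}(0,0)=1-p(2s-s^2).$$

It suffices to show that, for every fixed $N$, w.h.p. at least $N$ transpositions of the true correspondence keep at least half of its likelihood. On that event the truth has posterior probability at most $2/N$, so any algorithm succeeds with probability at most $2/N+o(1)$.

Here $D=\Theta(\log n)$ and $m/\log n\to\infty$. By (3), w.h.p. $\sum_{j\ne i}p_{ij}=(1+o(1))D$ uniformly in $i$. Condition on such positions. In a graph with edge probabilities $\alpha p_{ij}$, each node is then isolated with probability $e^{-\alpha D}n^{o(1)}$. Since $K\to0$, the probability that up to four given nodes are all isolated is $1+o(1)$ times the product of their individual probabilities.

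By passing to subsequences, we may assume that one of two cases holds.

*Case 1: $sD\le(1-\epsilon/2)\log n$.* The expected number of isolated nodes of $\mathcal G_2$ diverges. By Chebyshev's inequality, their number tends to infinity in probability. Transposing two of them leaves the likelihood unchanged.

*Case 2: $s<1$ and $2s^2D\le(1-\epsilon)\log(nm)$.* (For $s=1$ this inequality implies Case 1, because $m=O(n)$.) Call a link $\{i,j\}$ *short* if $|x_i-x_j|\le D^{-2}$. Before the conditioning, these events are pairwise independent, so w.h.p. there are $mn^{1+o(1)}$ short links. The bound on row sums shows that each node lies in $O(m)$ of them.

Let $\pi_1=e^{-s^2D}$, and let $S$ count the short links whose endpoints are both isolated in $\mathcal G_\cap$. Given the positions,

$$\mathbb ES=mn^{1+o(1)}\pi_1^2\to\infty,\qquad\operatorname{Var}S\le\mathbb ES+m^2n^{1+o(1)}\pi_1^3+o\big((\mathbb ES)^2\big).$$

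The middle term equals $(\mathbb ES)^2n^{o(1)}/(n\pi_1)$, and $n\pi_1=\Omega(n^\epsilon)$. Hence $S\to\infty$ in probability.

Take a link $\{i,j\}$ counted by $S$, and transpose $i$ and $j$ in $\mathcal G_2$. The factor of the link $\{i,j\}$ is unchanged. For another node $u$, the factors of $\{i,u\}$ and $\{j,u\}$ change only if $X'_{iu}\ne X'_{ju}$. By Lemma 2, this happens for $O(D)$ nodes $u$.

By symmetry, suppose that $X'_{iu}=1$ and $X'_{ju}=0$. Then $X_{iu}=0$, because $i$ is isolated in $\mathcal G_\cap$. The product of the two factors is multiplied by

$$\frac{\lambda_{iu}(0,0)}{\lambda_{iu}(0,1)}\cdot\frac{\lambda_{ju}(X_{ju},1)}{\lambda_{ju}(X_{ju},0)}\ \ge\ \frac{\omega(p_{ju})}{\omega(p_{iu})},\qquad\text{where }\ \omega(p)=\frac{ps(1-s)}{1-p(2s-s^2)}.$$

The inequality holds because $\lambda_{ju}(1,1)/\lambda_{ju}(1,0)=\omega(1)\ge\omega(p_{ju})$. By Lemma 3(a) and $K\to0$, the right side is $e^{-O(D^{-2})}$. The transposition therefore multiplies the likelihood by at least $e^{-O(1/D)}$, which exceeds $1/2$ for large $n$. ∎
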